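# Instance-Optimal Approximation for Difference of Submodular Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for minimizing a difference of submodular functions $G-H$ compare the solution with $\min_Y G(Y)-H(Y)/\rho$. The best achievable factor $\rho$ depends on $H$, and has so far been studied for worst cases over classes of functions. We characterize it for every individual non-decreasing $H$, and show that DC programming attains it. Our algorithm is a deterministic variant of the complete DC algorithm that searches an explicit list of subgradients. Suppose that some randomized algorithm, designed for $H$ and with unlimited computation, achieves factor $\rho$ with $Q\ge d$ queries on a ground set of size $d$. Then ours achieves $3.17\rho$ in time $Q^{O(\log^2 d)}$, and $O(\rho\log Q\log d)$ in polynomial time. If $\rho$ is also achievable for the contractions of $H$, the constant $3.17$ improves to $1+\epsilon$. The optimal factor is given by a gap between the concave closure and the Lovász extension of $H$. We also prove that lists of quasi-polynomial size are necessary for constant-factor optimality.

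## 1 Introduction

This paper is about the approximability of the difference of submodular (DS) problem

$$\min_{X\subseteq V} F(X):=G(X)-H(X),\tag{1}$$

where $|V|=d\ge2$ and $G,H$ are normalized submodular functions given by value oracles. We assume that $H$ is non-decreasing. This can always be arranged by subtracting $\sum_{i\in X}H(i\mid V\setminus i)$ from both functions. Typically $G$ is a cost and $H$ is a utility, as in feature selection and speech corpus selection (Iyer & Bilmes, 2012; El Halabi et al., 2023).

The minimum of $F$ has no efficient multiplicative approximation (Iyer & Bilmes, 2012). Global guarantees therefore discount the utility. A set $X$ *achieves factor* $\rho\ge1$ if

$$F(X)\le G(Y)-H(Y)/\rho\quad\text{for all }Y\subseteq V.\tag{2}$$

El Halabi & Jegelka (2020) achieved factor $1/\beta$ when the marginal gains of $H$ never fall below a $\beta$ fraction of their initial values, and showed that this is optimal in the worst case. El Halabi, Orfanides & Hoheisel (2023) obtained the same guarantee from the difference of convex (DC) algorithm, DCA. They also showed that its complete form, CDCA, reaches a strong local minimum. Each CDCA step, however, solves an intractable problem over a subdifferential, and their analysis needs the exact solution.

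Worst-case optimality says little about the particular $H$ in an application. For $H(X)=\sqrt{|X|}$, for example, $1/\beta$ is of order $d^{1/2}$, while factor $d^{1/4}$ is achievable. We therefore ask what the best factor is for a given $H$, and whether a method that linearizes $H$, as DCA does, can reach it. Our contributions are:

- We introduce *restricted CDCA*, which replaces the subdifferential by a list computed from $H$ alone. We bound its factor by a *closure gap* of $H$ (Theorem 3.3).
- We show that the same gap is a lower bound for all algorithms, for every $H$ and every query budget $Q\ge d$ (Theorem 4.1).
- We deduce that, with quasi-polynomial overhead, restricted CDCA is optimal up to a constant for every $H$. It is optimal up to $1+\epsilon$ for every class closed under contraction (Theorem 4.2).
- We show that polynomial overhead cannot give constant-factor optimality for any list that depends only on $H$ (Theorem 4.4).

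### 1.1 Additional related work

Narasimhan & Bilmes (2005) introduced the linearization of $H$ for Problem (1). Orfanides et al. (2025) extended the DC approach to lattices and continuous domains.

The ellipsoidal approximation of Goemans et al. (2009) gives an $O(\sqrt d\log d)$-approximation for the ratio $G/H$ of non-decreasing functions (Bai et al., 2016). Svitkina & Fleischer (2011) proved $\Omega(\sqrt{d/\log d})$ query lower bounds for related problems, and Iyer et al. (2013) refined such bounds using curvature. Badanidiyuru et al. (2012) studied succinct approximations of valuations. These results concern worst cases over classes. The symmetry gap technique (Vondrák, 2013; Ene et al., 2013) starts from a single instance, but proves hardness for blown-up copies of it. Our lower bound holds for $H$ itself.

We build on several known ideas. With a single level, our hard instance is the planted function of Goemans et al. and of Svitkina & Fleischer. Its analysis uses the correlation gap argument of Calinescu et al. (2007). Our algorithm conditions on a few elements to make marginal gains small, as in Gupta et al. (2011). It also uses the greedy allocation rule of Lehmann et al. (2006), and maintains an explicit distribution in the spirit of Buchbinder & Feldman (2018).

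## 2 Preliminaries

**Notation.** We write $y(X)=\sum_{i\in X}y_i$ and $H(X\mid Z)=H(Z\cup X)-H(Z)$, and $\mathbf 1_X$ is the indicator vector of $X$. A *polymatroid function* is a normalized non-decreasing submodular function. From now on, $H$ is one. Its *contraction* $H_Z:=H(\cdot\mid Z)$ is again a polymatroid function on $V$. We set

$$P(H)=\{y\in\mathbb R^d_+: y(X)\le H(X)\ \forall X\subseteq V\},\qquad B(H)=\{y\in P(H):y(V)=H(V)\}.$$

**DS minimization.** We define the optimal factor through a weak task, which makes lower bounds stronger.

**Definition 2.1.** A factor $\rho\ge1$ is *$Q$-achievable for $H$* if there is a randomized algorithm with the following two properties. On every polymatroid function $G$, it makes at most $Q$ value queries and returns a set $X$. Whenever $G$ satisfies the *promise*

$$G(Y)<H(Y)/\rho\quad\text{for some }Y\subseteq V,$$

the output satisfies $G(X)<H(X)$ with probability at least $2/3$. The algorithm may depend arbitrarily on $H$, and its computation is unrestricted.

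We write $\rho^\star(H,Q)$ for the infimum of the $Q$-achievable factors, and set $\bar\rho^\star(H,Q)=\max_Z\rho^\star(H_Z,Q)$.

Any algorithm that guarantees (2) solves this task, as does any $\rho$-approximation for $\min G/H$. Querying the singletons shows that $\rho^\star(H,Q)\le d$ for $Q\ge d$.

**Definition 2.2.** The *Lovász extension* and the *concave closure* of $H_Z$ are

$$h_Z(x)=\int_0^\infty H_Z(\{i:x_i>t\})\,dt,\qquad h_Z^+(x)=\max\ \mathbb E\,H_Z(Y),$$

where $x\in\mathbb R^d_+$ and the maximum is over random sets $Y$ with $\Pr[i\in Y]\le x_i$ for all $i$.

We use the following standard facts; see Bach (2013) and Schrijver (2003).

**Proposition 2.3.**

a) $H(Y)\le H(S)+\sum_{i\in Y}H(i\mid S)$ for all $S,Y$. Hence $h_Z^+(x)\le H_Z(S)+\sum_i x_iH_Z(i\mid S)$.

b) $h_Z(x)=\max_{y\in P(H_Z)}\langle y,x\rangle$. Hence $h_Z$ is non-decreasing, positively homogeneous and subadditive.

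c) The successive marginal gains of $H$ along any ordering of $Z$, padded with zeros, form a vector $y\in P(H)$ with $y(Z)=H(Z)$.

d) Submodular function minimization (SFM) takes strongly polynomial time. Given $y\in P(H)$, a vector $y'\in B(H)$ with $y'\ge y$ can be found with $d$ SFM calls.

**DC programming.** Without regularization, a DCA step for (1) picks a subgradient $y$ of the Lovász extension of $H$ at the current set, and moves to a minimizer of $G-y$. CDCA picks the subgradient for which this minimum is smallest (El Halabi et al., 2023). At the empty set the subdifferential is $B(H)$, so the first CDCA step is as hard as Problem (1).

**Definition 2.4.** Given a finite nonempty list $\mathcal Y\subseteq P(H)$, the *restricted CDCA step* returns a set $X$ minimizing $\min_{y\in\mathcal Y}\,G(X)-y(X)$. The list is a *$\rho$-cover* if $\max_{y\in\mathcal Y}y(Y)\ge H(Y)/\rho$ for all $Y\subseteq V$.

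**Proposition 2.5.** If $\mathcal Y$ is a $\rho$-cover, the restricted step satisfies (2) for every submodular $G$. Otherwise, there is a polymatroid function $G$ satisfying the promise on which the step returns $\emptyset$.

*Proof.* Let $(X,y)$ be an optimal pair. Then $F(X)\le G(X)-y(X)\le G(Y)-y'(Y)$ for all $Y$ and all $y'\in\mathcal Y$. This gives the first claim.

For the second, pick $Y$ and $c$ with $\max_{y\in\mathcal Y}y(Y)<c<H(Y)/\rho$. Let $G(X)=c\,\mathbb 1[X\ne\emptyset]+H(V)|X\setminus Y|$. Then $G(Y)=c$, and $G(X)>y(X)$ for all $X\neq\emptyset$ and $y\in\mathcal Y$. ∎

## 3 DS Minimization via Restricted CDCA

We now construct the list. Its quality is governed by the following quantity. Let $w_Z(x)=\max\{H(i\mid Z):x_i>0\}$, with $w_Z(0)=0$.

**Definition 3.1 (closure gap).** For $\kappa\ge1$, let $\Gamma_\kappa(H)$ and $\bar\Gamma_\kappa(H)$ be the smallest numbers in $[1,\infty)$ such that, for all $Z\subseteq V$ and $x\in[0,1]^d$,

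$$H(Z)+h_Z^+(x)\le\Gamma_\kappa(H)\,\big(H(Z)+h_Z(x)+\kappa\, w_Z(x)\big),\tag{3}$$

$$h_Z^+(x)\le\bar\Gamma_\kappa(H)\,\big(h_Z(x)+\kappa\, w_Z(x)\big).\tag{4}$$

The term $\kappa w_Z(x)$ discounts gaps caused by about $\kappa$ elements, which an algorithm could guess. We always have $\Gamma_\kappa\le\bar\Gamma_\kappa\le\sqrt d$ (Proposition C.1).

The algorithm first guesses a small set $Z$. For the other elements, it starts from the modular *upper* bound in Proposition 2.3-a, averaged over $d$ sets that we call bins. It grows the bins until the slope of this bound, divided by a parameter $\tau$, is a *lower* bound on $H_Z$.

> **Algorithm 1: the list $\mathcal Y_k(H)$**
>
> For every $Z\subseteq V$ with $|Z|\le k$ and every $\tau\in\{1,1+\frac1k,1+\frac2k,\dots,2d\}$:
>
> 1. Let $W=\{i\in V\setminus Z:H(i\mid Z)\le H(Z)/k\}$ and $R_1=\dots=R_d=\emptyset$. For $i\in W$, let $m_i$ denote the current value of $\frac1d\sum_bH_Z(i\mid R_b)$.
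> 2. While some $U\subseteq W$ has $m(U)>\tau H_Z(U)$, perform a *round*: for each $i\in U$ in turn, add $i$ to a bin $R_b$ maximizing $H_Z(i\mid R_b)$, unless this maximum is zero.
> 3. Define $y$ as in Proposition 2.3-c on $Z$, as $m/\tau$ on $W$, and as zero elsewhere.
> 4. Add to the list a vector $y'\in B(H)$ with $y'\ge y$.

*Restricted CDCA* is the step of Definition 2.4 with the list $\mathcal Y_k(H)$. We denote its factor by $\rho_k(H)$. This is the least $\rho\ge1$ for which the list is a $\rho$-cover.

**Computational complexity.** The test in step 2 is one SFM call. Each round has $m(U)>0$, so it adds some element to a bin that did not contain it. There are thus at most $d^2$ rounds. The list has at most $2dk(d+1)^k$ vectors, and restricted CDCA uses $d^{O(k)}$ oracle calls and arithmetic operations.

**Theoretical guarantees.** The average value of the bins measures the error of $y$. The bins also witness a gap between the two extensions of $H_Z$.

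**Lemma 3.2.** Fix $Z$ and $\tau$, and let $w=H(Z)/k$. At the end of step 2, let $x_i$ be the fraction of bins containing $i$, and let $v=\frac1d\sum_bH_Z(R_b)$. Then:

a) $y\in P(H)$ and $y(Z)=H(Z)$.

b) $H(Y)\le H(Z)+v+\tau\,y(Y\setminus Z)$ whenever $Z\subseteq Y\subseteq Z\cup W$.

c) $\tau h_Z(x)-w\le v\le h_Z^+(x)$.

**Theorem 3.3.** For every integer $k\ge1$ and every $\kappa\ge1$:

a) $\rho_k(H)\le2(1+\kappa/k)\,\Gamma_\kappa(H)$.

b) $\rho_k(H)\le(1+3\sqrt{\kappa/k})\,\bar\Gamma_\kappa(H)$, if $k\ge\kappa$.

*Proof sketch.* Given $Y$, choose $Z\subseteq Y$ by $k$ greedy steps, so that $Y\subseteq Z\cup W$. When $\tau$ exceeds the closure gap by a suitable margin, Lemma 3.2-c forces $v$ to be small. Lemma 3.2-b then shows that $y$ covers $Y$. Appendix A proves the lemma and the theorem. ∎

## 4 Optimality of Restricted CDCA

The closure gap limits all algorithms, including those that never linearize $H$.

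**Theorem 4.1.** Let $Q\ge d$ and $\epsilon\in(0,1)$. Put $\kappa=33\epsilon^{-3}\ln Q\ln d$ and $c_\epsilon=\big(\frac{1+\epsilon}{1-\epsilon}\big)^2$. For every polymatroid function $H$,

$$\Gamma_\kappa(H)\le c_\epsilon\,\frac e{e-1}\,\rho^\star(H,Q),\qquad\bar\Gamma_\kappa(H)\le c_\epsilon\,\bar\rho^\star(H,Q).$$

*Proof sketch.* From the level sets of $x$ we build a flow network whose value function dominates $H_Z$. We then force the elements of a random set, with marginals proportional to $x$, through narrow gates. The cost of this set drops to the order of $h_Z(x)$, while its utility is of the order of $h_Z^+(x)$. A fixed flow almost always fits through the gates, so queries do not detect them. See Appendix B.1. ∎

**Theoretical guarantees.** Combining the upper and lower bounds gives our main result.

**Theorem 4.2.** There is an absolute constant $C$ such that, for every polymatroid function $H$, every $Q\ge d$ and every $\epsilon\in(0,1)$:

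a) $\rho_k(H)\le\big(\frac{2e}{e-1}+\epsilon\big)\,\rho^\star(H,Q)$, if $k\ge C\epsilon^{-5}\ln Q\ln d$.

b) $\rho_k(H)\le(1+\epsilon)\,\bar\rho^\star(H,Q)$, if $k\ge C\epsilon^{-5}\ln Q\ln d$.

c) $\rho_k(H)\le C\big(1+\frac{\ln Q\ln d}{k}\big)\,\rho^\star(H,Q)$, for every $k\ge1$.

*Proof.* Take $\kappa$ as in Theorem 4.1 and $k\ge\kappa/\epsilon^2$. Theorems 3.3 and 4.1 give

$$\rho_k\le2(1+\epsilon^2)\,c_\epsilon\tfrac e{e-1}\,\rho^\star\qquad\text{and}\qquad\rho_k\le(1+3\epsilon)\,c_\epsilon\,\bar\rho^\star.$$

Rescaling $\epsilon$ by a constant proves a) and b). For c), use Theorem 3.3-a and Theorem 4.1 with $\epsilon=1/2$. ∎

Items a) and b) take time $Q^{O(\epsilon^{-5}\log^2d)}$, which is quasi-polynomial whenever $Q$ is. Consider any class closed under contraction, such as coverage functions or matroid rank functions. By b), the best factor achievable on that class with quasi-polynomially many queries is attained, up to $1+\epsilon$, by one deterministic quasi-polynomial time algorithm. By c), the polynomial-time algorithm with $k=1$ is within $O(\log^2d)$ of every polynomial-query algorithm, on every $H$.

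**Corollary 4.3.**

a) For non-negative submodular $G$, the ratio $\min_{H(X)>0}G(X)/H(X)$ can be approximated within $\rho_k(H)$ in time $d^{O(k)}$. Theorem 4.2 therefore also gives instance optimality for ratio minimization.

b) Let $k$ be as in Theorem 4.2-b, and let $\rho=(1+\epsilon)\bar\rho^\star(H,Q)$. At most $d+1$ restricted CDCA steps yield a set $X$ that satisfies both (2) and $G(Y\mid X)\ge H(Y\mid X)/\rho$ for all $Y\supseteq X$.

*Proof.* For a), minimize $G(X)/y(X)$ by parametric SFM for each $y$ in the list. The claim follows from $y\in P(H)$ and the cover property.

For b), start from $X=\emptyset$. Apply restricted CDCA to $(G(\cdot\mid X),H_X)$, and add its output to $X$ as long as $F$ strictly decreases. Since $\bar\rho^\star(H_X,Q)\le\bar\rho^\star(H,Q)$, each step has factor $\rho$. The first step gives (2), and the last gives the second property. ∎

For $\rho=1$, the last property is the condition on supersets in the strong local minimality of El Halabi et al. (2023).

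**Effect of the list size.** The overhead in Theorem 4.2-a cannot be made polynomial by choosing a better list.

**Theorem 4.4.** There is an absolute constant $c$ with the following property. For all integers $a\ge2$ and $L\ge1$, there is a polymatroid function $H$ with $\ln d=\Theta(L\ln a)$ such that:

a) $\rho^\star(H,d^{c})\le4a$.

b) Every $\rho$-cover of $H$ with $\rho<a^2/6$ has more than $\frac12e^{L^2/a^2}$ vectors.

*Proof sketch.* The function is a sum over $L$ blocks of geometrically increasing sizes. An adaptive algorithm can search the blocks one after another, while a cover must guess in all of them at once. See Appendix B.2. ∎

Taking $a$ to be a large constant shows that any constant-factor optimality against polynomial-query algorithms needs lists of size $d^{\Omega(\log d)}$. Taking $L=\lceil a^2\ln^2a\rceil$ shows that polynomial-size lists can lose a factor $(\log d)^{1/2-o(1)}$.

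## 5 Conclusion

The approximability of DS minimization with a given $H$ is governed by the closure gap of $H$, and a restricted form of CDCA attains it. Three questions remain open:

- Is the constant $2e/(e-1)$ in Theorem 4.2-a optimal?
- For polynomial $Q$, where between $d^{\Omega(\log d)}$ and $d^{O(\log^2d)}$ does the necessary list size lie?
- Can an algorithm that adapts to $G$ be optimal up to a constant in polynomial time?

## A Proofs of Section 3

### A.1 Proof of Lemma 3.2

a) Proposition 2.3-c gives $y(Z)=H(Z)$. When step 2 ends, $y(U)\le H_Z(U)$ for all $U\subseteq W$. Hence, for every $X$,

$$y(X)\le H(X\cap Z)+H(X\cap W\mid Z)\le H(X\cap Z)+H(X\cap W\mid X\cap Z)\le H(X).$$

b) Apply Proposition 2.3-a to $H_Z$ with $S=R_b$, and average over $b$. This gives $H_Z(Y)\le v+m(Y\setminus Z)$, which is the claim.

c) A uniformly random bin has marginals $x$, so $v\le h_Z^+(x)$.

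For the other inequality, let $U_t$ be the set used in round $t$, and let $m^t$ be the value of $m$ after that round. Bins only grow, so $m^t\le m^{t-1}$ coordinatewise. Initially $m^0(W)\le dw$.

When $i$ is processed in round $t$, the sum $\sum_bH_Z(R_b)$ increases by the current value of $\max_bH_Z(i\mid R_b)$. This is at least the current value of $m_i$, and hence at least $m^t_i$. Therefore

$$dv\ge\sum_tm^t(U_t)\ge\sum_tm^{t-1}(U_t)-\sum_t(m^{t-1}-m^t)(W)\ge\tau\sum_tH_Z(U_t)-dw.$$

Each element enters at most one bin per round, so $x\le\frac1d\sum_t\mathbf 1_{U_t}$. Proposition 2.3-b then gives $h_Z(x)\le\frac1d\sum_tH_Z(U_t)$. Thus $v\ge\tau h_Z(x)-w$. ∎

### A.2 Proof of Theorem 3.3

Fix $Y\subseteq V$. Since $y'\ge y$, it suffices to cover $Y$ by a vector $y$ from step 3. If $|Y|\le k$, the choice $Z=Y$ gives $y(Y)=H(Y)$.

Otherwise, build $Z\subseteq Y$ by adding an element of $Y$ of largest marginal gain, $k$ times. For $i\in Y\setminus Z$, the gain $H(i\mid Z)$ is at most each of these $k$ gains. It is therefore at most $H(Z)/k$, so $Y\subseteq Z\cup W$. Lemma 3.2-a,b now shows that, for any $\rho\geq\tau$,

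$$H(Z)+v\le\rho H(Z)\quad\Longrightarrow\quad H(Y)\le\rho\,y(Y).\tag{5}$$

Since $x$ is supported on $W$, we also have $w_Z(x)\le w=H(Z)/k$.

a) Write $\Gamma=\Gamma_\kappa(H)\le d$, and choose $\tau\in[2\Gamma,2\Gamma+1/k]$ from the grid. By (3) and Lemma 3.2-c,

$$H(Z)+v\le\Gamma\big(H(Z)+\kappa w\big)+\frac{v+w}2.$$

Multiplying by two and using $w\le H(Z)$ gives $H(Z)+v\le2\Gamma(1+\kappa/k)H(Z)$. Also $\tau\le2\Gamma(1+\kappa/k)$. The claim follows from (5).

b) Write $\bar\Gamma=\bar\Gamma_\kappa(H)\le d$ and $\delta=\sqrt{\kappa/k}\le1$. Choose $\tau\in[(1+\delta)\bar\Gamma,(1+\delta)\bar\Gamma+1/k]$ from the grid. By (4) and Lemma 3.2-c,

$$v\le\frac{v+w}{1+\delta}+\bar\Gamma\kappa w.$$

Rearranging,

$$v\le\frac{w+(1+\delta)\bar\Gamma\kappa w}{\delta}\le\frac{3\bar\Gamma\kappa w}\delta=3\delta\bar\Gamma H(Z).$$

Thus $H(Z)+v\le(1+3\delta)\bar\Gamma H(Z)$. Since $1/k\le\delta$, we have $\tau\le(1+3\delta)\bar\Gamma$, and (5) applies. ∎

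## B Proofs of Section 4

We use the following form of the Chernoff bound.

**Lemma B.1.** Let $S$ be a sum of independent random variables in $[0,w]$, where $w>0$, and let $\mathbb ES\le\mu$. For $\epsilon\in(0,1]$ and $t\ge0$,

$$\Pr[S>(1+\epsilon)\mu+wt/\epsilon]\le e^{-t}.$$

*Proof.* By convexity, $\mathbb Ee^{\epsilon S/w}\le e^{(e^\epsilon-1)\mu/w}\le e^{\epsilon(1+\epsilon)\mu/w}$. Apply Markov's inequality. ∎

### B.1 Proof of Theorem 4.1

The theorem follows from the next lemma.

**Lemma B.2.** Let $Q\ge d$, and let $\rho$ be $Q$-achievable for $H$. For all $Z\subseteq V$, $x\in[0,1]^d$, $\theta\in(0,1]$ and $\epsilon\in(0,1)$, with $w=w_Z(x)$,

$$H(Z)+(1-\epsilon)(1-e^{-\theta})\,h_Z^+(x)\le\rho\Big(H(Z)+(1+\epsilon)^2\theta\,h_Z(x)+33\epsilon^{-2}w\ln Q\ln d\Big).$$

*Proof.* If $w=0$, then $h_Z^+(x)=0$ and the claim is trivial. Assume $w>0$. Let $U=\{i\notin Z:x_i\ge1/d\}$, and let $Y$ contain each $i\in U$ independently with probability $\theta x_i$.

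*Step 1: $Y$ has large utility.* Let $Y_s$ contain each $i\in U$ independently with probability $1-e^{-sx_i}$, and let $\psi(s)=\mathbb EH_Z(Y_s)$. Note that $\sum_{i\notin U}x_iH_Z(\{i\})\le w$. Proposition 2.3-a therefore gives

$$\psi'(s)=\mathbb E\sum_{i\in U}x_iH_Z(i\mid Y_s)\ge h_Z^+(x)-w-\psi(s).$$

We integrate from $\psi(0)=0$, and use $1-e^{-\theta x_i}\le\theta x_i$ and monotonicity. This yields

$$\mu:=\mathbb EH_Z(Y)\ge\psi(\theta)\ge(1-e^{-\theta})h_Z^+(x)-w.$$

The differences $H_Z(Y)-H_Z(Y\setminus i)$ lie in $[0,w]$, and by submodularity they sum to at most $H_Z(Y)$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives

$$\operatorname{Var}H_Z(Y)\le\sum_i\mathbb E\big(H_Z(Y)-H_Z(Y\setminus i)\big)^2\le w\mu.$$

By Chebyshev's inequality, with probability at least $3/4$,

$$H_Z(Y)\ge\mu-2\sqrt{w\mu}\ge(1-\epsilon)\mu-\frac w\epsilon\ge(1-\epsilon)(1-e^{-\theta})h_Z^+(x)-\frac{2w}\epsilon.\tag{6}$$

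*Step 2: levels.* For $i\in U$, let $\ell(i)\ge1$ be the integer with $(1+\epsilon)^{-\ell(i)}<x_i\le(1+\epsilon)^{1-\ell(i)}$. All levels are at most

$$L:=1+\lfloor\ln d/\ln(1+\epsilon)\rfloor\le4\epsilon^{-1}\ln d.$$

Let $U_0=\emptyset$. For $1\le\ell\le L$, put

$$U_\ell=\{i\in U:\ell(i)\le\ell\},\qquad c_\ell=H_Z(U_\ell)-H_Z(U_{\ell-1}),\qquad p_\ell=\theta(1+\epsilon)^{1-\ell}.$$

Let $x'$ equal $(1+\epsilon)^{-\ell(i)}$ on $U$ and zero elsewhere. Then $x'\le x$ and $h_Z(x')=\sum_\ell(1+\epsilon)^{-\ell}c_\ell$. Hence

$$\sum_\ell p_\ell c_\ell\le(1+\epsilon)\theta\,h_Z(x).\tag{7}$$

*Step 3: the cost functions.* For $A\subseteq U$, define a network whose nodes are a source, a terminal, the elements of $U$, and nodes $s_\ell,g_\ell$ for $1\le\ell\le L$. Its arcs are:

- from the source to each $i\in U$, with capacity $w$;
- from each $i\in U\setminus A$ to $s_1,\dots,s_{\ell(i)}$, with infinite capacity;
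- from each $i\in A$ to $g_1,\dots,g_{\ell(i)}$, with infinite capacity;
- a *gate* from $g_\ell$ to $s_\ell$, with capacity $b_\ell=(1+\epsilon)p_\ell c_\ell+7\epsilon^{-1}w\ln Q$;
- from $s_\ell$ to the terminal, with capacity $c_\ell$.

For $X\subseteq U$, let $N_A(X)$ be the maximum flow when only the source arcs into $X$ are kept. This is a polymatroid function of $X$ (Megiddo, 1974). So is

$$G_A(X)=H(Z)\,\mathbb 1[X\ne\emptyset]+N_A(X\cap U)+H(V)\,|X\setminus(Z\cup U)|.$$

When $A=Y$, all flow from $Y$ passes through the gates. By (7),

$$G_Y(Z\cup Y)\le H(Z)+\sum_\ell b_\ell\le H(Z)+(1+\epsilon)^2\theta h_Z(x)+28\epsilon^{-2}w\ln Q\ln d.\tag{8}$$

We claim that $G_\emptyset\ge H$. Fix $X\subseteq U$ and a finite cut in the network defining $N_\emptyset(X)$. Let $X'$ be the set of elements of $X$ on the source side. Let $j$ be their largest level, with $j=0$ if $X'=\emptyset$. Then $s_1,\dots,s_j$ are on the source side, so the capacity of the cut is at least

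$$w|X\setminus X'|+H_Z(U_j)\ge H_Z(X\setminus X')+H_Z(X')\ge H_Z(X).$$

Thus $N_\emptyset\ge H_Z$ on subsets of $U$. For nonempty $X\subseteq Z\cup U$, this gives $G_\emptyset(X)\ge H(Z\cup X)\ge H(X)$. Every other nonempty set costs at least $H(V)$. The claim follows.

*Step 4: queries do not detect the gates.* Fix $X\subseteq V$. Bypassing the gates turns a flow for $A=Y$ into a flow for $A=\emptyset$, so $G_Y(X)\le G_\emptyset(X)$.

Now fix a maximum flow for $N_\emptyset(X\cap U)$, independently of $Y$. Let $f_{i\ell}\in[0,w]$ be its value on the arc from $i$ to $s_\ell$, and zero if there is no such arc. This flow can be routed in the network for $A=Y$ provided that

$$\sum_{i\in Y}f_{i\ell}\le b_\ell\quad\text{for all }\ell.$$

If $f_{i\ell}>0$, then $\ell(i)\ge\ell$, so $\Pr[i\in Y]\le p_\ell$. Also $\sum_if_{i\ell}\le c_\ell$. The sum above therefore has mean at most $p_\ell c_\ell$. By Lemma B.1, it exceeds $b_\ell$ with probability at most $Q^{-7}$. At most $d$ levels have $c_\ell>0$, and the others carry no flow. Hence

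$$\Pr_Y[G_Y(X)\ne G_\emptyset(X)]\le dQ^{-7}.\tag{9}$$

*Step 5: conclusion.* Take an algorithm as in Definition 2.1, fix its random bits, and run it on $G_\emptyset$. Its queries and its output form at most $Q+1$ sets, which do not depend on $Y$. By (9), $G_Y$ and $G_\emptyset$ agree on all of them, except with probability at most $(Q+1)dQ^{-7}\le1/16$. When they agree, the algorithm returns the same set $X$ on $G_Y$, and $G_Y(X)=G_\emptyset(X)\ge H(X)$.

So the algorithm succeeds on $G_Y$ with probability at most $1/16$, over $Y$ and its random bits. It succeeds with probability at least $2/3$ whenever the promise holds. Thus $G_Y$ satisfies the promise with probability at most $3/32$.

Some outcome $Y$ therefore satisfies (6) while $G_Y$ violates the promise. For this outcome,

$$H(Z)+H_Z(Y)=H(Z\cup Y)\le\rho\,G_Y(Z\cup Y).$$

Substitute (6) and (8), and use $\rho\ge1$ and $2/\epsilon\le5\epsilon^{-2}\ln Q\ln d$. ∎

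*Proof of Theorem 4.1.* Let $\rho$ be $Q$-achievable for $H$. Lemma B.2 with $\theta=1$ gives

$$(1-\epsilon)(1-1/e)\big(H(Z)+h_Z^+(x)\big)\le\rho(1+\epsilon)^2\big(H(Z)+h_Z(x)+\kappa w_Z(x)\big).$$

This implies the first inequality.

Now let $\rho$ be $Q$-achievable for $H_Z$. Apply the lemma to $H_Z$, with the empty set in place of $Z$ and with $\theta=\epsilon$. Since $1-e^{-\epsilon}\ge\epsilon(1-\epsilon)$,

$$\epsilon(1-\epsilon)^2h_Z^+(x)\le\rho\,\epsilon(1+\epsilon)^2\big(h_Z(x)+\kappa w_Z(x)\big).$$

This implies the second inequality. ∎

### B.2 Proof of Theorem 4.4

Let $r_j=2aL(4a)^j$. Let $V$ be the disjoint union of blocks $V_1,\dots,V_L$ with $|V_j|=ar_j$, and define

$$H(X)=\sum_{j=1}^L\Big(a\min\{|X\cap V_j|,L\}+\min\{|X\cap V_j|,r_j\}\Big).$$

Write $V_{<j}$ and $V_{\le j}$ for the corresponding unions of blocks. We have $\ln d=\Theta(L\ln a)$, $d\ge(4a)^L$, and $|V_{<j}|\le ar_j/(4a-1)\le r_j/2$.

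**Proof of a).** Split $V_j$ into $2aL$ groups of equal size. A *test set* is a union of $L$ of these groups. Each test set has size $r_j/2$, and any $L$ elements of $V_j$ lie in a common test set. Each block has at most $(2ea)^L\le d^2$ test sets.

The algorithm starts from $E=\emptyset$ and runs stages $j=1,\dots,L$. In stage $j$, it uses SFM to look for a test set $T\subseteq V_j$ and a set $S\subseteq(V_{<j}\cup T)\setminus E$ with $G(S\mid E)<|S|/2$. It adds such sets $S$ to $E$, one at a time, until none is left. Let $E_j$ be the resulting set. During the stage, $E\subseteq V_{\le j}$ and $G(E)\le|E|/2$.

If $|E\cap V_j|$ exceeds $r_j/2$ during stage $j$, the algorithm returns $E$ at once. The last addition brought at most $r_j/2$ elements of $V_j$, so $|E\cap V_j|\le r_j$. The output is correct, because

$$G(E)\le\tfrac12\big(|V_{<j}|+|E\cap V_j|\big)<|E\cap V_j|\le H(E).$$

Otherwise, let $D=\bigcup_j(E_j\cap V_j)$. Then $|D\cap V_j|\le r_j$, so $\mathbf 1_D\in P(H)$. Also $\frac1a\mathbf 1_V\in P(H)$. The algorithm minimizes $G-y$ for these two vectors. If either minimum is negative, it returns the minimizer, which satisfies $G(X)<y(X)\le H(X)$. In total it makes $d^{O(1)}$ queries.

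It remains to show that the promise for $\rho=4a$ fails if nothing is returned. In that case $G(Y)\ge|Y\cap D|$ and $G(Y)\ge|Y|/a$ for every $Y$. Fix $Y$, and choose $Y'\subseteq Y$ with $\min\{|Y\cap V_j|,L\}$ elements in each block. Put

$$A=Y'\setminus D,\qquad E_0=\emptyset,\qquad E_{L+1}=V,\qquad A_j=A\cap(E_{j+1}\setminus E_j)\quad(0\le j\le L).$$

For $j<L$, we have $E_{j+1}\subseteq V_{\le j}\cup D$. Hence $A_0=\emptyset$, and $A_j\subseteq V_{\le j}$ for all $j\ge1$. The set $A_j$ has at most $L$ elements in $V_j$, so it lies in $(V_{<j}\cup T)\setminus E_j$ for some test set $T\subseteq V_j$. Since stage $j$ ended, $G(A_j\mid E_j)\ge|A_j|/2$. By monotonicity and submodularity,

$$G(Y)\ge G(A)=\sum_jG(A_j\mid A\cap E_j)\ge\sum_jG(A_j\mid E_j)\ge|A|/2.$$

Thus $|Y'|\le|A|+|Y\cap D|\le3G(Y)$, and $H(Y)\le a|Y'|+|Y|\le4a\,G(Y)$.

**Proof of b).** Split each $V_j$ into $L$ parts of equal size. Let $Y$ contain one uniformly random element of each part, chosen independently. Then $H(Y)\ge aL^2$.

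Fix $y\in P(H)$. Its coordinates lie in $[0,2a]$, and $y(V_j)\le aL+r_j\le2r_j$. Hence

$$\mathbb E\,y(Y)=\sum_j\frac{L\,y(V_j)}{ar_j}\le\frac{2L^2}a.$$

Lemma B.1 with $\epsilon=1$ and $t=L^2/a^2$ gives $\Pr[y(Y)>6L^2/a]\le e^{-L^2/a^2}$. For a list of at most $\frac12e^{L^2/a^2}$ vectors, some outcome $Y$ therefore satisfies

$$\max_y y(Y)\le6L^2/a\le6H(Y)/a^2.$$

Such a list is not a $\rho$-cover for any $\rho<a^2/6$. ∎

## C Special Cases of DS Minimization

The closure gap recovers the known types of guarantee.

**Proposition C.1.** We have $\Gamma_\kappa\le\bar\Gamma_\kappa$, and both are non-increasing in $\kappa$. Moreover:

a) $\bar\Gamma_\kappa(H)\le\sqrt{d/\kappa}$ for $1\le\kappa\le d$.

b) If $\beta\in(0,1]$ and $H(i\mid V\setminus i)\ge\beta H(\{i\})$ for all $i$, then $\bar\Gamma_\kappa(H)\le1/\beta$.

*Proof.* The first statements are immediate from Definition 3.1.

For a), let $t=\sqrt{\kappa/d}$ and $S=\{i:x_i>t\}$. Then $tH_Z(S)\le h_Z(x)$. Proposition 2.3-a gives

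$$h_Z^+(x)\le h_Z(x)/t+td\,w_Z(x)=\sqrt{d/\kappa}\,\big(h_Z(x)+\kappa w_Z(x)\big).$$

For b), we have

$$\beta h_Z^+(x)\le\beta\sum_{i\notin Z}x_iH(\{i\})\le\sum_{i\notin Z}x_iH(i\mid V\setminus i)\le h_Z(x).\qquad∎$$

Finally, we consider the utility used for speech corpus selection by El Halabi et al. (2023), with unit weights and $r$ groups of equal size. Their guarantee for it has factor $2(d/r)^{1/2}$. The optimal factor is polynomially smaller when $r\le d^{1/3-\Omega(1)}$.

**Proposition C.2.** Let $H(X)=\sum_{j=1}^r\sqrt{|X\cap V_j|}$, where $V_1,\dots,V_r$ partition $V$ into groups of size $n=d/r$. Let

$$\rho_0=\min\{(rd)^{1/4},(d/r)^{1/2}\}.$$

Then $H$ has a $\rho_0$-cover of size $d+1$. Conversely, $\rho^\star(H,Q)=\Omega\big(\rho_0/(\ln Q\ln d)\big)$ for all $Q\ge d$.

*Proof.* The $d$ unit vectors and $\mathbf 1_V/\sqrt n$ lie in $P(H)$. On a nonempty set $Y$, the best of them has value

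$$\max\{1,|Y|/\sqrt n\}\ge|Y|^{1/2}n^{-1/4}.$$

Since $H(Y)\le\min\{|Y|,\sqrt{r|Y|}\}$ and $\sqrt r\,n^{1/4}=(rd)^{1/4}$, they form a $\rho_0$-cover.

For the lower bound, take $Z=\emptyset$, $q=\lceil\sqrt n/r\rceil$ and $x=(q/n)\mathbf 1_V$. Choosing $q$ random elements of each group gives $h_\emptyset^+(x)\ge r\sqrt q$. Also $h_\emptyset(x)=rq/\sqrt n$ and $w_\emptyset(x)=1$. There are two cases:

- If $r\ge\sqrt n$, then $q=1$ and $\Gamma_\kappa(H)\ge\sqrt n/(1+\kappa)$.
- Otherwise $\sqrt n/r\le q\le2\sqrt n/r$, and $\Gamma_\kappa(H)\ge(rd)^{1/4}/(2+\kappa)$.

Theorem 4.1 with $\epsilon=1/2$ completes the proof. ∎
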